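# The Cost of Replacing Projections by Support Points in Finding Minimum-Norm Fixed Points of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

Let $T$ be a nonexpansive self-mapping of a nonempty closed convex subset $C$ of the unit ball of an infinite-dimensional real Hilbert space. When $0\notin C$, the usual iterations for the minimum-norm fixed point need the metric projection onto $C$, and He and Zhu (2013) proposed to use boundary points instead. We determine the cost of this replacement when the boundary points are minimizers of linear functionals, the only access to $C$ allowed here. Consider deterministic methods that evaluate $T$ only in $C$, at most $N\ge\varepsilon^{-3}$ times, and attain a small accuracy $\varepsilon$ in both the residual and the squared norm. Up to powers of $\ln(1/\varepsilon)$, the necessary and sufficient number of linear minimizations is $\varepsilon^{-2}+\varepsilon^{-3}/\ln^2N$. The upper bound yields a strongly convergent method that needs no interior point of $C$. If $T$ has a nonexpansive extension that can be evaluated outside $C$, then $O(\varepsilon^{-2})$ linear minimizations and polynomially many evaluations suffice.

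## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C$ is a nonempty closed convex subset of its unit ball, and $T:C\to C$ is *nonexpansive*, that is, $1$-Lipschitz. The set $\mathrm{Fix}(T)$ is then nonempty, closed and convex. Its element of least norm is denoted by $x^\dagger$.

If $0\in C$, the modified Mann iteration of Kim and Xu [2] with anchor $0$ converges strongly to $x^\dagger$ for suitable parameters. Otherwise the iterates may leave the domain of $T$, and one is led to
$$x_{n+1}=P_C\big((1-\beta_n)(\alpha_nx_n+(1-\alpha_n)Tx_n)\big).\tag{1}$$
He and Zhu [1] avoided $P_C$ by using the point at which the segment $[0,x_n]$ enters $C$; see also [3]. Their convergence conditions involve the iterates and cannot always be met. For $T=I$, for example, all iterates lie on the ray through $x_0$, which may miss $x^\dagger$.

Another kind of boundary point exists for every bounded closed convex set, even one without interior. A *support query* with direction $g\in H$ returns a minimizer of $\langle g,\cdot\rangle$ over $C$. This is the operation on which the Frank–Wolfe method [4, 5] is built. We ask how many such points are needed in place of the projections in (1).

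Call $x\in C$ an *$\varepsilon$-solution* if
$$\|x-Tx\|\le\varepsilon,\qquad \|x\|^2\le\|x^\dagger\|^2+\varepsilon.\tag{2}$$
Each requirement alone is well understood. The first takes $\Theta(1/\varepsilon)$ evaluations of $T$ [6, 7] and no support queries. The second takes $O(1/\varepsilon)$ support queries [5].

Several related problems can be solved with $O(\varepsilon^{-2})$ support queries. These include selection among the minimizers of a smooth convex function, with errors measured in function values [8]. They also include nonsmooth convex minimization when subgradients are available outside $C$ [9]. The lower bounds of [5, 10] rest on the sparsity of the output and do not exceed this order. Sinha [11] recently obtained stronger lower bounds for online learning, where the adversary changes the objective in every round.

We show that one fixed nonexpansive mapping already forces a higher order. Let $\mathcal L(\varepsilon,N)$ be the least number of support queries with which a deterministic method can guarantee (2) using at most $N$ evaluations, all at points of $C$. For infinite-dimensional $H$, small $\varepsilon$ and $N\ge\varepsilon^{-3}$, Theorem 12 gives
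$$\mathcal L(\varepsilon,N)\approx\frac1{\varepsilon^2}+\frac1{\varepsilon^3\ln^2N},\tag{3}$$
up to powers of $\ln(1/\varepsilon)$ that do not depend on $N$.

Up to logarithms, the total number of calls needed is therefore $\varepsilon^{-3}$. This is the cost of computing $1/\varepsilon$ projections separately, each to accuracy $\varepsilon$, by the Frank–Wolfe method. Lowering the exponent for support queries by a fixed amount requires a number of evaluations exponential in a power of $1/\varepsilon$. Theorem 13 shows that the cause is the obstacle noted in [1]: the iterates must stay in $C$. Corollary 14 shows that the Frank–Wolfe rate for gradients does not extend to inverse strongly monotone operators.

Our lower bounds do not cover randomized methods, or methods with further access to $C$, such as a membership test.

Section 2 fixes the model and collects lemmas. Section 3 presents the algorithm. Section 4 proves the lower bound and its consequences.

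## 2. Preliminaries

We use the following conventions.

1. An *instance* consists of $C$, $T$, a starting point $x_0\in C$ and a choice of minimizers for support queries.
2. A *method* is deterministic. It receives $x_0$ and learns about the instance only through support queries and evaluations of $T$. Other computations are free.
3. A method is *feasible* if, on every instance, it terminates and its evaluation points and output belong to $C$.
4. $\mathcal L(\varepsilon,N)$ refers to feasible methods and to the worst case over all instances. We allow $N=\infty$.
5. Constants in $O(\cdot)$ are absolute, and $t_+=\max\{t,0\}$.

**Lemma 1** (see [12]). *If $x_n\in C$, $x_n\rightharpoonup x$ and $\|x_n-Tx_n\|\to0$, then $x\in\mathrm{Fix}(T)$.*

**Lemma 2** (see [5, Theorem 2]). *Let $v\in H$ and $0<\xi\le1$. With $O(1/\xi)$ support queries, the Frank–Wolfe method for $\frac12\|\cdot-v\|^2$ finds a point $w=P(v,\xi)\in C$ such that*
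$$\langle v-w,q-w\rangle\le\xi\quad\text{for all }q\in C.\tag{4}$$

The next lemma approximates a point on Browder's curve [13].

**Lemma 3.** *Let $x\in C$, $\lambda\ge1$ and $0<\eta\le1$. With $\lceil(1+\lambda)\ln(2\lambda/\eta)\rceil$ evaluations in $C$, one finds $z=R(x,\lambda,\eta)\in C$ such that*
$$\|z-Tz\|\le\frac3\lambda,\qquad \langle x-z,q-z\rangle\le2\lambda\|q-Tq\|+2\eta\quad(q\in C).\tag{5}$$
*If $T$ is nonexpansive on the unit ball, (5) holds for all $q$ in that ball.*

*Proof.* Iterate the contraction $z\mapsto(x+\lambda Tz)/(1+\lambda)$ from $x$. The norm of $z-x+\lambda(z-Tz)$ starts at most at $2\lambda$ and contracts by the factor $\lambda/(1+\lambda)$ at each step. It is therefore at most $\eta$ at the end, which gives the first estimate. By monotonicity of $I-T$,
$$\langle x-z,q-z\rangle\le\lambda\langle z-Tz,q-z\rangle+2\eta\le\lambda\langle q-Tq,q-z\rangle+2\eta,$$
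which gives the second. □

**Lemma 4.** *Each evaluation point of a feasible method, and its output, lies in the convex hull $C'$ of $x_0$ and all answers previously received.*

*Proof.* By induction, the earlier evaluation points lie in $C'$. The set $C'$ and the mapping $P_{C'}T|_{C'}$ form an instance consistent with all previous answers. The method chooses the same next point on this instance, so that point belongs to $C'$. □

**Lemma 5** (see [14, Theorem 2.3.3]). *If $F:\mathbb R^K_+\to\mathbb R^K$ is continuous and strongly monotone, there is a unique $\lambda\ge0$ with $F(\lambda)\ge0$ and $\langle F(\lambda),\lambda\rangle=0$.*

## 3. Iterative Algorithm

Let $0<\varepsilon\le1$, put $\theta=\varepsilon/4$, and define
$$\Phi(x,z)=\theta\|x\|^2+\|x-z\|^2.$$
Since $\|z\|^2\le(1+1/\theta)\Phi(x,z)$ and $\|x^\dagger\|\le1$,
$$\Phi(x,z)\le\theta\|x^\dagger\|^2+2\theta^2\quad\Longrightarrow\quad\|z\|^2\le\|x^\dagger\|^2+\varepsilon.\tag{6}$$

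If the projection onto $\mathrm{Fix}(T)$ were available, minimizing $\Phi$ over $C\times\mathrm{Fix}(T)$ would reduce to a smooth convex problem on $C$. By (5), $R$ behaves like that projection when tested against points with residual much smaller than $1/\lambda$. We therefore let $\lambda$ *decrease* geometrically, so that each call can be tested against the preceding one. A budget of $N$ evaluations permits about $\ln N/\ln(1/\varepsilon)$ such steps before a restart.

Between restarts we use the accelerated scheme of Auslender and Teboulle [15], with approximate projections as in Lan and Zhou [16]. Limiting acceleration to control oracle errors is an idea of Devolder, Glineur and Nesterov [17].

**Algorithm 6.** Choose an integer $1\le m\le\varepsilon^{-1/2}$, and set
$$\eta=\frac{\theta^2}{16m},\qquad \xi=\frac{m\theta^2}{32},\qquad \lambda_k=\frac3\varepsilon\Big(\frac3\eta\Big)^{m-k},$$
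$$a_k=\frac k2,\qquad A_k=\frac{k(k+1)}4,\qquad b_k=1+\theta A_k,\qquad t_k=\frac2{k+1}.$$
A *round* starts from a point $w_0=x_0\in C$ and computes, for $k=1,\dots,m$,
$$\begin{aligned}
y_k&=(1-t_k)x_{k-1}+t_kw_{k-1},& z_k&=R(y_k,\lambda_k,\eta),\\
v_k&=\big(b_{k-1}w_{k-1}-a_k(y_k-z_k)\big)/b_k,& w_k&=P(v_k,\xi),\\
x_k&=(1-t_k)x_{k-1}+t_kw_k.
\end{aligned}\tag{7}$$
The next round starts from $w_m$. Perform $2+\lfloor8\ln(8/\theta^2)/(\theta m^2)\rfloor$ rounds. Among their points $z_m$, output one of least norm.

For $m=1$ this is (1), with $R$ in place of $T$ and an approximate projection.

**Theorem 7.** *For sufficiently small $\varepsilon$, Algorithm 6 is feasible and returns an $\varepsilon$-solution. It uses at most $\varepsilon^{-3m}$ evaluations and*
$$O\big(m^{-2}\varepsilon^{-3}\ln(1/\varepsilon)\big)$$
*support queries. Its outputs converge strongly to $x^\dagger$ as $\varepsilon\to0$.*

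*Proof.* All of $x_k,y_k,z_k,w_k$ lie in $C$, and $\|z_m-Tz_m\|\le\varepsilon$ by (5). Write $p=x^\dagger$ and $\Phi_k=\Phi(x_k,z_k)$. Terms multiplied by $A_0=0$ are omitted.

We first estimate one step. Put $g=y_k-z_k$ and $l(x)=2\langle g,x-z_k\rangle-\|g\|^2$. For $q=p$, and for $q=z_{k-1}$ when $k\ge2$, inequality (5) gives $\langle g,q-z_k\rangle\le4\eta$. For these $q$ we have $l(x)\le\|x-q\|^2+8\eta$. In particular,
$$l(p)\le8\eta,\qquad l(x_{k-1})\le\|x_{k-1}-z_{k-1}\|^2+8\eta.\tag{8}$$
Also $\|x_k-z_k\|^2=l(x_k)+t_k^2\|w_k-w_{k-1}\|^2$ and $A_kt_k^2\le1\le b_{k-1}$. Convexity therefore yields
$$A_k\Phi_k\le A_{k-1}(\Phi_{k-1}+8\eta)+\psi(w_k),$$
where
$$\psi(w)=a_k\big(\theta\|w\|^2+l(w)\big)+b_{k-1}\|w-w_{k-1}\|^2.$$
The function $\psi$ differs from $b_k\|\cdot-v_k\|^2$ by a constant. Thus (4) gives $\psi(w_k)\le\psi(p)-b_k\|w_k-p\|^2+2b_k\xi$. Using (8), we obtain
$$A_k\Phi_k+b_k\|w_k-p\|^2\le A_{k-1}\Phi_{k-1}+b_{k-1}\|w_{k-1}-p\|^2+a_k\theta\|p\|^2+8\eta A_k+2b_k\xi.$$
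Sum over $k$. Since $b_m\le2$ and $A_m\ge m^2/4$,
$$A_m\big(\Phi_m-\theta\|p\|^2-\theta^2\big)+b_m\|w_m-p\|^2\le\|w_0-p\|^2.\tag{9}$$

We next show that some round satisfies the hypothesis of (6). In a round that does not, (9) gives
$$A_m\theta^2+b_m\|w_m-p\|^2\le\|w_0-p\|^2.$$
If the first $r$ rounds all fail, it follows that $\theta^2/2\le4b_m^{-(r-1)}$. As $\ln b_m\ge\theta m^2/8$, this is impossible for the prescribed number of rounds. Hence the output satisfies (2).

There are $O(\ln(1/\varepsilon)/(\varepsilon m^2))$ rounds, and each uses $O(m/\xi)=O(\varepsilon^{-2})$ support queries. For small $\varepsilon$ we have $3/\eta\le\varepsilon^{-3}$, so $\lambda_k\le3\varepsilon^{2-3m}$. By Lemma 3 the total number of evaluations is $O(\varepsilon^{1-3m}\ln^2(1/\varepsilon))$, which is at most $\varepsilon^{-3m}$ for small $\varepsilon$.

Finally, take outputs for $\varepsilon_j\to0$. By Lemma 1 and (2), each weak cluster point is a fixed point of norm at most $\|p\|$, and so equals $p$. Weak convergence and the norm bound in (2) give strong convergence. □

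## 4. Optimality of the Algorithm

The hard mapping enforces $K$ affine constraints, each containing a direction unknown to the method. It gives priority to earlier constraints, so evaluations alone advance through only $J$ of them. The support queries are answered in such a way that passing one block of $J$ constraints takes $n$ of them. Notation from Section 3, except $\theta$ and $\Phi$, is now released.

Let $0<S\le1$, let $N\ge3$ be an integer, and let $K=2^{M-1}$ with $M$ a positive integer. Put
$$\nu_0=\frac SN,\qquad \sigma=\frac S{4M^3\ln N},\qquad \gamma=\frac S{4K},$$
$$J=1+\Big\lceil\frac{8S}\sigma\ln(16K)\Big\rceil,\qquad \beta=S\sqrt J,\qquad n=\lfloor\beta^{-2}\rfloor.$$
Then $J=O(M^4\ln N)$. In Lemmas 8–11 we assume
$$KS^2\le1,\qquad 2J\le K.\tag{10}$$

We begin with the priority rule. For $0\le l<M$, divide $\{1,\dots,K\}$ into consecutive intervals of length $2^l$. Call these intervals *dyadic*. For $d\in\mathbb R^K$, define
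$$(Bd)_k=\sum_{l=0}^{M-1}\ \sum_{j\le2^l\lceil k/2^l\rceil}d_j.$$
For $\lambda\in\mathbb R_+^K$, write $\nu=\sum_k\lambda_k$ and $\mu=\nu+\nu_0$, and set
$$V_k(\lambda)=\sigma\Big(\frac{(B\lambda)_k}\mu+M^3\ln\frac\mu{\nu_0}\Big).\tag{11}$$

**Lemma 8.** *The mapping $V$ is continuous and monotone on $\mathbb R_+^K$, and $V(0)=0$. Moreover,*
$$0\le V_k(\lambda)<\sigma M+\sigma M^3\ln\frac\mu{\nu_0},\qquad V_k(\lambda)-V_{k-1}(\lambda)\ge\frac{\sigma\lambda_k}\mu\quad(k\ge2).\tag{12}$$

*Proof.* Only monotonicity needs an argument. Let $Q(d)=\sum_I(\sum_{j\in I}d_j)^2$, with $I$ ranging over all dyadic intervals. Level $l$ contributes
$$\tfrac12\Big(\sum_jd_j\Big)^2+\tfrac12\sum_{|I|=2^l}\Big(\sum_{j\in I}d_j\Big)^2$$
to $\langle Bd,d\rangle$. Hence $\langle Bd,d\rangle\ge Q(d)/2$.

As in the proof of the Rademacher–Menshov inequality, every initial segment is a disjoint union of at most $M$ dyadic intervals. Hence $\|Bd\|_\infty\le M^{3/2}Q(d)^{1/2}$.

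Differentiate along a segment in $\mathbb R^K_+$ and put $\pi=\lambda/\mu$. Then $\dot\lambda=\mu\dot\pi+\dot\mu\pi$ and $\|\pi\|_1<1$, so
$$\begin{aligned}
\sigma^{-1}\langle\dot V,\dot\lambda\rangle&=\mu\langle B\dot\pi,\dot\pi\rangle+\dot\mu\langle B\dot\pi,\pi\rangle+M^3\dot\mu^2/\mu\\
&\ge\tfrac12\mu Q(\dot\pi)-|\dot\mu|M^{3/2}Q(\dot\pi)^{1/2}+M^3\dot\mu^2/\mu\ge0.\qquad\square
\end{aligned}$$

Let $E=\mathbb R\times\mathbb R^K\times\mathbb R^{K\times n}$ be Euclidean space, with points $x=(s,y,\zeta)$ and standard basis $e_0,e_k,f_{ki}$. Define
$$u_k(x)=y_k-\beta\sum_{i=1}^n\zeta_{ki},\qquad \ell_k(x)=S-k\gamma-s-u_k(x).$$
Given $x\in E$, determine $\lambda\ge0$ and $x^+=(s^+,y^+,\zeta^+)$ by
$$s^+=s+\nu,\qquad y^+=y+\lambda,\qquad \zeta^+_{ki}=(\zeta_{ki}-\beta\lambda_k)_+,\tag{13}$$
$$\ell_k(x^+)\le V_k(\lambda),\quad\text{with equality if }\lambda_k>0.\tag{14}$$
Up to a constant, $V_k(\lambda)-\ell_k(x^+)$ equals
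$$V_k(\lambda)+\nu+\lambda_k-\beta\sum_i(\zeta_{ki}-\beta\lambda_k)_+.$$
These are the components of a continuous strongly monotone mapping. Thus $x^+$ is well defined by Lemma 5.

To obtain $Tx$ from $x^+$, first clip $s^+$ and each $y_k^+$ to $[0,S]$. Then project the part $(y,\zeta)$ onto the unit ball. The range of $T$ lies in
$$C_0=\{x:\ 0\le s\le S,\ \ 0\le y_k\le S\text{ for all }k,\ \ \zeta\ge0,\ \ \|(y,\zeta)\|\le1\}.$$
We abbreviate $u_k=u_k(x)$ and $u_k^+=u_k(x^+)$.

**Lemma 9.** *The mapping $T:E\to C_0$ is nonexpansive and fixes $p=(0,(S,\dots,S),0)$. Furthermore:*

*(a) $u_k^+\le u_k+2\lambda_k$.*

*(b) If $\lambda_k>0$, then $s^++u_k^+<S$. If also $k\ge2$, then $\sigma\lambda_k/\mu\le u_{k-1}^+-u_k^+-\gamma$.*

*(c) If $s\ge0$, $y_K=0$ and $\zeta_{Ki}=0$ for all $i$, then $s+\|x-Tx\|>S/8$.*

*Proof.* Write $\ell(x)=\ell(0)-\Lambda x$ with $\Lambda$ linear. Then $x^+$ is the projection of $x+\Lambda^*\lambda$ onto $\{\zeta\ge0\}$. Let $\Delta$ denote differences corresponding to two inputs. Firm nonexpansiveness of this projection gives
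$$\|\Delta x^+\|^2\le\langle\Delta x^+,\Delta x\rangle-\langle\Delta\ell(x^+),\Delta\lambda\rangle.$$
By (14) and Lemma 8,
$$\langle\Delta\ell(x^+),\Delta\lambda\rangle\ge\langle\Delta V,\Delta\lambda\rangle\ge0.$$
So $x\mapsto x^+$ is nonexpansive, and the two remaining operations are metric projections. At $p\in C_0$ the solution of (14) is $\lambda=0$, whence $Tp=p$.

Assertion (a) follows from (13) and $n\beta^2\le1$. If $\lambda_k>0$, then $\ell_k(x^+)=V_k\ge0$ and $\ell_k(x^+)-\ell_{k-1}(x^+)\ge V_k-V_{k-1}$. With (12), this proves (b).

For (c), suppose that $s^+\le S/8$. Then $u_K^+=\lambda_K\le\nu\le S/8$, so $\ell_K(x^+)\ge S/2$. But $\mu/\nu_0\le1+N/8\le N$, so (12) gives $V_K<2\sigma M^3\ln N=S/2$. This contradicts (14). Therefore the first coordinate $\min\{s^+,S\}$ of $Tx$ exceeds $S/8$, and (c) follows. □

Put $\rho=\lfloor(K-1)/J\rfloor$ and $I_r=\{(r-1)J+1,\dots,rJ\}$ for $1\le r\le\rho$. On each block let $\alpha_k=2$ at the first index, and continue by
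$$\alpha_{k-1}-\alpha_k=\frac\sigma{4S}\alpha_k.\tag{15}$$
Since $\ln(1+\sigma/(4S))\ge\sigma/(8S)$, the choice of $J$ gives $2S\alpha_{rJ}\le\gamma$.

For $0\le j\le N$, let $W(r,j)$ be the set of all $x$ with $0\le s\le S$, $y\ge0$, $\zeta\ge0$ and
$$u_k(x)\le\alpha_k(s+j\nu_0)\quad(k\in I_r),\qquad y_k=\zeta_{ki}=0\quad(k>rJ,\ 1\le i\le n).\tag{16}$$
These sets are convex, and they increase with $r$ and with $j$.

**Lemma 10.** *If $j<N$, then $T(W(r,j))\subset W(r,j+1)$.*

*Proof.* Let $x\in W(r,j)$. In passing from $x^+$ to $Tx$, clipping can only lower $u_k^+$, and the radial projection multiplies it by a number in $(0,1]$. Nonnegative upper bounds on $u_k^+$ are thus preserved. It suffices to prove that $\lambda_k=0$ for $k>rJ$ and that
$$u_k^+\le\alpha_kw\quad(k\in I_r),\qquad\text{where } w=\min\{s^+,S\}+(j+1)\nu_0\le2S.\tag{17}$$
Note that $u_k^+=\lambda_k$ for $k>rJ$.

Suppose first that $s^+>S$. By Lemma 9(b), $\lambda_k>0$ implies $u_k^+<0$. Also $\lambda_k=0$ implies $u_k^+=u_k$. Both claims follow.

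Suppose now that $s^+\le S$, so that $u_k\le\alpha_k(w-\mu)$ on $I_r$. At the first index of the block, (17) follows from Lemma 9(a). Assume that (17) holds at $k-1$ and fails at $k$. Then $\lambda_k>0$, and Lemma 9(b) and (15) give
$$\sigma\lambda_k/\mu\le(\alpha_{k-1}-\alpha_k)w\le\sigma\alpha_k/2.$$
Hence $u_k^+\le\alpha_k(w-\mu)+2\lambda_k\le\alpha_kw$, a contradiction. This proves (17).

In particular, $u^+_{rJ}\le\gamma$. If $k>rJ$ and $u^+_{k-1}\le\gamma$, Lemma 9(b) excludes $\lambda_k>0$, so $u_k^+=0$. Induction on $k$ completes the proof. □

For a linear isometry $U:E\to H$, put $\iota(x)=\frac13U(x+e_0)$. The next proof chooses $U$ during the run, following the resisting oracle technique of Nemirovski and Yudin [18].

**Lemma 11.** *Let $H$ be infinite-dimensional. Suppose that a feasible method always uses at most $N$ evaluations and at most $n\rho$ support queries. Then there are $U$ and a compact convex set $C_1\supset C_0$ for which $\iota(C_1)$, $\iota T\iota^{-1}$ and $\iota(0)$ form an instance on which the output $\iota(x)$ satisfies*
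$$s+\|x-Tx\|>S/8.\tag{18}$$
*Moreover, $n\rho\ge K/(8S^2J^2)$.*

*Proof.* For $t=(r-1)n+i$ with $1\le i\le n$, put $r(t)=r$ and
$$d_t=J^{-1/2}\sum_{k\in I_r}f_{ki}.$$
Then $\|d_t\|=1$, and $u_k(d_t)=-S$ for $k\in I_r$. Put $r(0)=1$. Let $E_t$ be spanned by $e_0$, the $e_k$ with $k\le r(t)J$, and the $f_{ki}$ occurring in $d_1,\dots,d_t$. Initially define $U$ on $E_0$ in any isometric way.

When the $t$th direction $g_t$ is submitted, extend $U$ to $E_t$. Choose the images of the new basis vectors orthogonal to $U(E_{t-1})$ and to $g_1,\dots,g_t$. At the end, extend $U$ to $E$ orthogonally to all submitted directions. Consequently $U^*g_t$ belongs to $E_{t-1}$ and is determined when the query is made.

Let $c_t$ minimize $\langle U^*g_t,\cdot\rangle$ over $C_0$. Setting coordinates to zero preserves $C_0$, so we may take $c_t\in E_{t-1}$. Put $q_t=c_t+d_t$. Answer with $\iota(q_j)$, where $j\le t$ is the least index minimizing $\langle U^*g_t,q_j\rangle$.

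Let $C_1$ be the convex hull of $C_0$ and all the $q_t$. We check that the answers are exact minimizers over $\iota(C_1)$. For $j\ge t$ we have $\langle U^*g_t,d_j\rangle=0$. Thus $q_t$ has the minimum value attained on $C_0$, and no later $q_j$ has a smaller value. Furthermore, $T(C_1)\subset C_1$. On $C_1$ we have $\|x+e_0\|^2\le4+4$, so $\iota(C_1)$ lies in the unit ball.

We claim that after $t$ support queries and $j$ evaluations, the starting point and all answers belong to $\iota(W(r(t),j)\cap E_t)$. Assume this up to some moment. The history can then be completed to an instance as above, so the method obeys its budgets and Lemma 4 at its next step.

- If that step is the $t$th support query, then $u_k(q_t)\le S-S=0$ on $I_{r(t)}$. Hence $q_t$, like the earlier $q_j$, lies in $W(r(t),0)\cap E_t$.
- If it is an evaluation, its argument lies in $\iota(W(r(t),j)\cap E_t)$ by convexity. Lemma 10 applies, and zero coordinates of $\zeta$ remain zero by (13). The answer thus lies in $\iota(W(r(t),j+1)\cap E_t)$ and involves only the part of $U$ already chosen.

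This proves the claim. By Lemma 4 the output corresponds to a point of $W(\rho,N)$. Since $K>\rho J$, Lemma 9(c) gives (18). Lastly, (10) implies $n\ge1/(2S^2J)$ and $\rho\ge K/(4J)$. □

**Theorem 12.** *There are absolute constants $c,c',\varepsilon_0>0$ with the following property. If $H$ is infinite-dimensional, $0<\varepsilon\le\varepsilon_0$ and $\varepsilon^{-3}\le N\le\infty$, then the complexity of deterministic feasible methods satisfies*
$$c\Big(\frac1{\varepsilon^2}+\frac1{\varepsilon^3\ln^2N\,\ln^8(1/\varepsilon)}\Big)\le\mathcal L(\varepsilon,N)\le c'\ln^3(1/\varepsilon)\Big(\frac1{\varepsilon^2}+\frac1{\varepsilon^3\ln^2N}\Big).\tag{19}$$

*Proof.* The upper bound follows from Theorem 7 with
$$m=\min\Big\{\Big\lfloor\frac{\ln N}{3\ln(1/\varepsilon)}\Big\rfloor,\ \lfloor\varepsilon^{-1/2}\rfloor\Big\}.$$

For the lower bound let $S=120\varepsilon$ and $K\le1/(8S)$. If $\iota(x)$ is an $\varepsilon$-solution, comparison with the fixed point $\iota(p)$ gives
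$$\|x-Tx\|\le3\varepsilon,\qquad(1+s)^2\le1+KS^2+9\varepsilon.$$
Then $s+\|x-Tx\|\le S/16+7.5\varepsilon=S/8$. An output satisfying (18) is therefore not an $\varepsilon$-solution.

We first obtain the term $\varepsilon^{-2}$ for every $N$. Repeat the construction with
$$K=J=\rho=1,\quad V=0,\quad\gamma=S/4,\quad\beta=S,\quad n=\lfloor S^{-2}\rfloor,$$
and replace the sets $W(r,j)$ by
$$W=\{x:\ 0\le s\le S,\ y\ge0,\ \zeta\ge0,\ u_1\le2s\}.$$
Nonexpansiveness, the identity $Tp=p$, and Lemma 9(a), (b) hold as before. For $x\in W$ we get $u_1^+\le2s^+$. If $s^+>S$, then $\lambda_1>0$ and so $u_1^+<0$. Hence $T(W)\subset W$. Also $0\ge\ell_1(x^+)\ge3S/4-3s^+$, so (18) holds throughout $W$. The proof of Lemma 11 now applies with any number of evaluations and gives $\mathcal L(\varepsilon,N)>\lfloor S^{-2}\rfloor$.

Next let $N$ be finite, and let $K$ be the largest power of two not exceeding $1/(8S)$. Then $J=O(\ln^4(1/\varepsilon)\ln N)$. If $2J\le K$, Lemma 11 gives $\mathcal L(\varepsilon,N)>K/(8S^2J^2)$, which yields the second term. If $2J>K$, the second term is $O(1/\varepsilon)$ and is absorbed by the first. □

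We now show that the term $\varepsilon^{-3}/\ln^2N$ is due to the domain restriction. The proof uses two copies of the variable, as in [9], and the half-spaces of Nakajo and Takahashi [19].

**Theorem 13.** *Suppose that $T:C\to C$ has a nonexpansive extension to $H$ which may be evaluated anywhere. Then, for $0<\varepsilon\le1/2$, an $\varepsilon$-solution can be found with $O(\varepsilon^{-2})$ support queries and $\varepsilon^{-O(1)}$ evaluations.*

*Proof.* Denote the extension by $T$ and the unit ball by $\mathbb B$. Let $0<\eta,\tau\le1$.

We first describe a substitute for a support query on the fixed point set. Given $\|g\|\le4$, let $w$ minimize $\langle g,\cdot\rangle+\eta\|\cdot\|^2$ over $\mathbb B$. As long as $\|w-Tw\|>\tau$, add the constraint $\|Tw-q\|\le\|w-q\|$ on the variable $q$ and minimize again.

Each added half-space contains $x^\dagger$ and has distance greater than $\tau/2$ from the current $w$. The minimum thus rises by at least $\eta\tau^2/4$ each time. After $O(\eta^{-1}\tau^{-2})$ evaluations we have
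$$\|w-Tw\|\le\tau,\qquad\langle g,w-x^\dagger\rangle\le\eta.$$

Apply Frank–Wolfe steps $t_k=2/(k+2)$, $k\ge0$, to $\Phi$ on $C\times\mathbb B$. Use support queries for the first variable and the above procedure for the second. By convexity, $D_k=\Phi(x_k,z_k)-\theta\|x^\dagger\|^2$ satisfies
$$D_{k+1}\le(1-t_k)D_k+t_k\eta+O(t_k^2).$$
Hence $D_k\le\eta+O(1/k)$. After $O(\varepsilon^{-2})$ steps we obtain $(x,z)$ with $\Phi(x,z)\le\theta\|x^\dagger\|^2+\eta+\theta^2$.

The point $z$ is a convex combination $\sum_i\omega_iw_i$ of outputs of the procedure, so
$$\|z-Tz\|^2=\sum_i\omega_i\big(\|Tz-w_i\|^2-\|z-w_i\|^2\big)\le5\tau.$$
Put $z'=R(x,3/\varepsilon,\eta)\in C$. By (5), $\|z'-Tz'\|\le\varepsilon$ and
$$\|x-z'\|^2\le\|x-z\|^2+12\sqrt{5\tau}/\varepsilon+4\eta.$$
Choose $\eta=\theta^2/10$ and $\tau=(\varepsilon\theta^2/24)^2/5$. Then (6) applies to $(x,z')$. □

Finally, the same construction applies to variational inequalities. Recall that $A:C\to H$ is *$\frac12$-inverse strongly monotone* if
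$$\langle Ax-Aq,x-q\rangle\ge\tfrac12\|Ax-Aq\|^2\quad(x,q\in C).$$
When such an $A$ is a gradient, the Frank–Wolfe method finds $x\in C$ with
$$\max_{q\in C}\langle Ax,x-q\rangle\le\delta\tag{20}$$
in $O(1/\delta)$ steps [5].

**Corollary 14.** *Let $H$ be infinite-dimensional and $\delta>0$ sufficiently small. Suppose that a deterministic feasible method attains (20) for every $C$ and every $\frac12$-inverse strongly monotone $A$. Then, in the worst case, its support queries and evaluations of $A$ number at least $c\,\delta^{-2}/\ln^{10}(1/\delta)$ in total, with an absolute constant $c>0$.*

*Proof.* We may assume that the method uses at most $N=\lceil\delta^{-2}\rceil$ evaluations. Applying it to $A=I-T+Sx_0$ gives a feasible method in the sense of Section 2.

Take $S^2=4608\delta$, and let $K$ be the largest power of two not exceeding $S^{-2}$. Then $J=O(\ln^5(1/\delta))$, and (10) holds for small $\delta$. If the method makes at most $n\rho$ support queries, Lemma 11 gives an output with $s>S/16$ or $\|x-Tx\|>S/16$. Testing (20) with $q=\iota(p)$, we find that its left side is at least
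$$\tfrac19\big(\tfrac12\|x-Tx\|^2+Ss\big)>S^2/4608=\delta.$$
So more than $K/(8S^2J^2)$ support queries are needed. □
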